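# Private Cross-Attention from Noisy Sums Needs Almost Linear Query Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to make cross-attention differentially private is to store sums over the context, add independent noise to each, and answer a query by reading a few of them. Ke, Liang, Shi, Song and Zhang proposed such a structure. For $n$ tokens with bounded entries in dimension $d=n^{o(1)}$, they stated query time $n^{o(1)}$ and additive error $n^{-1+o(1)}$, together with a small relative error.

We determine how many sums a query must read to reach this additive error. In high dimension the answer is $n^{1\pm o(1)}$, which is the cost of scanning the context. If the sums are combined linearly, the answer is $n^{2\pm o(1)}$. More generally, reading $n^\gamma$ sums with $\gamma<1$ forces additive error $n^{-(2+\gamma)/3-o(1)}$. This bound is unconditional. It allows unlimited memory, random and key-dependent features, adaptive reads, nonlinear decoding, and any fixed relative error below one. For signed values, the stated guarantee therefore fails in high dimension, and no other choice of features, trees or decoder restores it. Subpolynomial query cost is possible for all entry bounds $o(\sqrt{\log n})$ when $d=O(\log n)$, and this condition on $d$ is sharp.

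## 1 Introduction

A retrieval-augmented model consults its stored context through cross-attention at every generated token. When the context is confidential, it is attractive to privatize it once and then answer any number of queries quickly.

Ke, Liang, Shi, Song and Zhang [KLS+24] proposed the DPTree structures for this task. They expand the Softmax kernel into $r$ polynomial features and store noisy weighted sums in binary trees. Their stated query time is $\widetilde O(dr^2)$. For constant entry bounds, privacy budget and relative error, their stated additive error is $\widetilde O(r^2/n)$, with $r=d^{O(1)}$. They also suggest improving the trees with the matrix mechanism [LMH+15].

This leaves a large design space. One could use other features, hash or cluster the keys, or store exponentially many sums and choose among them adaptively. We ask a question that covers all these choices:

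> *How many noisy sums must a query read to compute cross-attention with error about $1/n$?*

It suffices to prove lower bounds for one column of the value matrix.

**Definition 1.1** (Cross-attention). For keys $K\in[0,R]^{n\times d}$, values $v\in[-1,1]^n$ and a query $q\in[0,R]^d$, let

$$F(q):=\sum_{j=1}^n v_je^{\langle q,K_j\rangle/d},\qquad S(q):=\sum_{j=1}^n e^{\langle q,K_j\rangle/d},\qquad \mathrm{Attn}(q):=\frac{F(q)}{S(q)}.$$

**Definition 1.2** (Noisy sums). A structure draws a public seed independently of the data and stores a vector $Y$ of any finite length. We consider two kinds.

- A *weighted-sum structure* stores $Y=b+Bv+Z$. The vector $b$ and matrix $B$ are arbitrary functions of the keys and the seed.
- A *token-sum structure* stores $Y=\sum_j\phi(K_j,v_j)+Z$. The map $\phi$ is arbitrary and may depend on the seed.

The noise $Z$ is independent of the data. Its coordinates are independent, and each is centered Gaussian or Laplace. We rescale the cells so that each noise variance is one. The query algorithm receives $q$ and the seed, adaptively reads at most $t$ cells, and may compute without limit. We call these reads *probes*.

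Write $L:=\ln n$. Our high-dimensional regime is

$$d=\omega(L),\qquad d=n^{o(1)},\qquad 1\le R^2=o(L),\qquad \ln(L/R^2)=o(\ln(d/L)).\tag{H}$$

For $d=n^{o(1)}$, it includes $R=1$ whenever $d=L^{\omega(1)}$. It also includes every $d=\omega(L)$ with $R^2=L/\ln(d/L)$.

**Theorem 1.3** (Main result; informal version of Theorems 4.1, 4.3 and 4.4). *The number of probes that a private noisy-sum structure needs for additive error $n^{-1+o(1)}$ is as follows.*

| Regime | Query algorithm | Probes |
|---|---|---|
| $d=O(L)$, $R^2=o(L)$ | linear estimates of $F/n$ and $S/n$ | $n^{o(1)}$ |
| (H) | arbitrary | $n^{1\pm o(1)}$ |
| (H) | linear estimates of $F/n$ and $S/n$ | $n^{2\pm o(1)}$ |

Exact attention takes $O(nd)=n^{1+o(1)}$ operations per query. Under (H), noisy sums therefore give no polynomial speedup at this accuracy. The first row follows from the known polynomial method [AS23, KLS+24]. This paper contributes the following.

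- We prove a tradeoff between probes and error for all weighted-sum structures, even when the keys are public (Theorem 4.1).
- We extend it to Gaussian matrix mechanisms over arbitrary key–value features, and prove a stronger tradeoff for linear decoding (Theorem 4.3).
- We match both bounds at error $n^{-1+o(1)}$ (Theorem 4.4).
- We show that the signed-value guarantee of [KLS+24] cannot hold as stated, and identify the step that fails (Remark 4.2).

## 2 Related Works

**Private Kernel Sums and Matrix Mechanisms.** Hall, Rinaldo and Wasserman [HRW13] privatize kernel sums with correlated Gaussian noise. Faster structures add independent noise to hash tables, random features or trees [CS21, WNM23, BLM+24]. Their weighted versions fit Definition 1.2. Token-sum structures describe the measurements of the matrix mechanism [LMH+15] on the histogram of key–value pairs. Geometric and spectral lower bounds [HT10, LM13, NTZ13] do not charge for probes. By Theorem 4.4, no such bound can exceed $n^{-1+o(1)}$ for our problem under approximate privacy.

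**Lower Bounds for Attention.** Alman and Song [AS23] prove conditional time lower bounds for entries of order $\sqrt{\log n}$. Unconditional bounds are known for total space [CFI+26, LAK26] and for retrieval through a vector-search oracle [ZSPA26]. The closest work is by Chen et al. [CFI+26]. For $d=\log^a n$ with $a>2$, they show that precision $\alpha$ requires about $\min\{n,\alpha^{-(1-1/a)}\}$ bits. Their proof isolates a high-degree part of the kernel, as ours does. A space bound does not limit how few cells one query can read, which is the quantity we study. Charikar and Siminelakis [CS17] derive probe bounds for kernel density from near-neighbor search, under a space restriction. We know of no earlier polynomial probe bound for private attention.

**Origins of the Techniques.** Expansion and hypercontractivity are established tools for data structure lower bounds [PTW10]. Our removal of heavy rows is related to rigidity arguments with bounded coefficients [Lok01]. Matrices of degree-$k$ monomials appear in reconstruction attacks [KRSU10]. We use the van Trees inequality [GL95], which was applied to local privacy in [BCO20], and Gaussian smoothing of lattices [MR07]. Our nonlinear upper bound combines projection [NTZ13] with the idea of approximating a vector and then sketching the residual [Hei92].

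## 3 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^p}:=(\mathbb E|X|^p)^{1/p}$. The vector $B_c$ is row $c$ of $B$. For a vector $f$, let

$$\mathrm{top}_t(f):=\max_{|T|\le t}\sum_{c\in T}f_c^2.$$

We take $t\ge1$ and $n$ sufficiently large. The letters $C$ and $c_0$ denote positive absolute constants. We often use $n\le S(q)\le ne^{R^2}$.

**Privacy and Accuracy Definitions.** Two inputs are neighbors if they differ in one key–value pair.

**Definition 3.1** (Differential privacy, [DMNS06]). A structure is $(\epsilon,\delta)$-DP if, for every seed, the memories $Y,Y'$ of any two neighbors satisfy $\Pr[Y\in E]\le e^\epsilon\Pr[Y'\in E]+\delta$ for all events $E$.

**Definition 3.2** (Sensitivity). A structure has sensitivity at most $\mu$ if changing one value moves $Y-Z$ by at most $\mu$ in Euclidean norm.

Privacy with $\epsilon\le1$ and $\delta\le0.1$ implies sensitivity at most $6$ (Lemma A.4).

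**Definition 3.3** (Accuracy). A structure is $(\rho,\alpha)$-accurate if, for each fixed input and query, its output $z$ satisfies

$$|z-\mathrm{Attn}(q)|\le\rho|\mathrm{Attn}(q)|+\alpha$$

with probability at least $2/3$. The *RMS error* of an estimate is its largest $L^2$ error over inputs and queries. In both cases the randomness is the seed and the noise.

## 4 Main Results: Probe Complexity of Cross-Attention

**Theorem 4.1** (Weighted sums; asymptotic version of Theorem C.2). *Assume (H), and fix $\rho,\gamma\in[0,1)$. Every $(1,0.1)$-DP weighted-sum structure that is $(\rho,\alpha)$-accurate with $t\le n^{\gamma+o(1)}$ probes has*

$$\alpha\ge n^{-(2+\gamma)/3-o(1)}.$$

*This remains true if the query algorithm is given the keys and privacy is weakened to sensitivity $n^{o(1)}$.*

Polynomial bounds also hold in polylogarithmic dimension. For $R=1$ and $d=\lceil L^a\rceil$ with fixed $a>3$, error $n^{-1+o(1)}$ requires $n^{1-3/a-o(1)}$ probes (Section C.2).

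**Remark 4.2** (Consequence for DPTree). The theorem "Softmax query" of [KLS+24], on which their main theorem rests, allows signed weights. Take unit entry bounds, relative error $\epsilon_s=0.05$, constant $\epsilon$ and $\delta'$, and $d=\lceil e^{\sqrt L}\rceil$. Then (H) holds and $r=n^{o(1)}$. That theorem asserts $|z-F(q)|\le0.05|F(q)|+n^{o(1)}$ with probability $0.99$.

Their answer depends on $O(r\log n)$ noisy tree nodes, counting those used in its two precomputed terms. One value affects $O(r\log n)$ nodes, each by at most its noise scale, so the sensitivity is $n^{o(1)}$. Their noise is truncated Laplace. Their error bound is uniform in the truncation parameter $\delta$, and the noise converges to Laplace in total variation as $\delta\to0$. Dividing $z$ by $S(q)$ would thus contradict Theorem 4.1 at $\gamma=0$.

The failing step is their lemma "Weighted Softmax approximation". Entrywise relative error gives the bound $\epsilon_s\sum_j|v_j|e^{\langle q,K_j\rangle/d}$. This equals $\epsilon_s|F(q)|$ for nonnegative values, but can be far larger for signed values.

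We next treat the matrix mechanism, whose cells may depend nonlinearly on the values.

**Theorem 4.3** (Token sums). *Assume (H). Consider a $(1,1/n)$-DP token-sum structure with $t\le n^{\gamma+o(1)}$ probes, where $\gamma\ge0$ is fixed.*

1. *If the noise is Gaussian and $\gamma<1$, every estimate of $\mathrm{Attn}$ has RMS error at least $n^{-(2+\gamma)/3-o(1)}$.*
2. *If $\gamma<2$, every linear estimate of $F/n$ has RMS error at least $n^{-(2+\gamma)/4-o(1)}$.*

*Here a linear estimate is $\ell_0+\langle\ell,Y\rangle$, where $\ell$ has at most $t$ nonzero entries and $(\ell_0,\ell)$ depends only on the query and the seed.*

**Theorem 4.4** (Matching structures). *Let $d=n^{o(1)}$ and $1\le R^2=o(L)$. Fix $\epsilon\in(0,1)$ and let $\ln(1/\delta)=n^{o(1)}$. There are $(\epsilon,\delta)$-DP structures with Gaussian noise, belonging to both kinds in Definition 1.2, with the following guarantees.*

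1. *With $n^{1+o(1)}$ cells in total, the error in $\mathrm{Attn}$ is $n^{-1+o(1)}$ on all queries simultaneously, with probability at least $1-n^{-2}$.*
2. *With $n^{2+o(1)}$ cells, linear estimates of $F/n$ and $S/n$ have RMS error $n^{-1+o(1)}$.*
3. *If $d=O(L)$, then $n^{o(1)}$ cells suffice for both guarantees.*

*The same bounds hold for $d$ value columns under one joint privacy budget.*

## 5 Key Construction: A Direction Hidden from the Probes

### 5.1 Technique Overview

We split the tokens into $N$ groups, give each group one key, and let $u\in\mathbb R^N$ list the total values of the groups. The memory becomes $Bu+Z$, up to a known offset. For each query we seek a direction in which moving $u$ changes the answer substantially but changes every set of $t$ cells very little.

Privacy bounds the columns of $B$, so only a small fraction of $N$ rows can have large norm. We take the degree-$k$ part of the kernel and project it away from these rows. On average, it keeps half of its correlation with the answer.

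The effect of this direction on any other cell is a degree-$k$ polynomial in the query. Hypercontractivity shows that, on average, the most affected $t$ cells carry roughly a $t/N$ share of the total signal that privacy allows. This estimate does not depend on the number of cells. It covers all sets of $t$ cells at once, so adaptive probing does not help.

Taking $k$ large makes $N$ polynomial in $n$. Condition (H) ensures that the losses from using degree $k$ are only $n^{o(1)}$. Finally, subtracting a constant from all values subtracts it from the attention output, which lets us remove relative error by bisection.

### 5.2 Softmax on the Boolean Cube

Let $d\ge2$, $1\le R^2\le d$ and $h:=\lfloor d/2\rfloor$. Encode $x\in\{\pm1\}^h$ by $\iota(x):=\frac R2(\mathbf 1+x,\mathbf 1-x)$, appending a zero if $d$ is odd. With $\lambda:=R^2/(2d)$,

$$\kappa(x,y):=e^{\langle\iota(x),\iota(y)\rangle/d}=e^{\lambda h}\prod_{i=1}^h(\cosh\lambda+x_iy_i\sinh\lambda).$$

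Fix $1\le k\le h$ and let $N:=\binom hk$. Let $\chi(x)\in\{\pm1\}^N$ list the multilinear monomials of degree $k$. For uniform $y$, expanding the product gives

$$\mathbb E_y[\chi(y)\chi(y)^\top]=I,\qquad \mathbb E_y[\kappa(x,y)\chi(y)]=\eta\,\chi(x),\qquad \eta N\ge\Big(\frac{R^2}{8k}\Big)^k,\tag{1}$$

where $\eta:=(e^\lambda\cosh\lambda)^h\tanh^k\lambda$. The inequality uses $N\ge(h/k)^k$, $h\ge d/3$, and $\tanh\lambda\ge0.9\lambda$ for $\lambda\le1/2$.

For a real parameter $p\ge1$, set

$$\Lambda:=\Big(\frac{R^2}{8k\sqrt{2p}}\Big)^k,\qquad W:=\frac1\mu\Big(\frac Nt\Big)^{\frac{p-1}{2p}}.\tag{2}$$

### 5.3 Adaptive Probes

**Theorem 5.1** (Core bound). *There are $x_1,\dots,x_N\in\{\pm1\}^h$ with the following property. Let $B$ be any matrix with $N$ columns, each of norm at most $\mu$. Let $u\sim\mathcal N(0,g^2I_N)$, a uniform $y\in\{\pm1\}^h$, and the noise $Z$ be independent. Every estimate $\widehat F$ computed from $B$, $y$ and $t$ adaptive probes to $Bu+Z$ satisfies*

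$$\Big\|\widehat F-\sum_{i=1}^Nu_i\kappa(x_i,y)\Big\|_{L^2}\ge\frac{\Lambda}{46}\min\{g,W\}.$$

The keys $x_i$ do not depend on $B$. By conditioning, the theorem therefore also applies when $B$ and the algorithm depend on a random seed.

## 6 Discussion

**Why must the memory be restricted?** One could run a private mechanism and tabulate its answers on a fine grid of queries. This takes exponential space and one probe. Our results concern structures that answer from their noisy sums, as DPTree does. A precomputed number that depends on a fixed set of $m$ cells counts as $m$ probes. We claim no lower bound for arbitrary post-processing or correlated noise.

**Where does privacy enter?** It bounds the size of each token's contribution relative to the noise. Without noise, a table of $F$ and $S$ on a grid is itself a list of weighted sums, and two probes suffice.

**What remains open?** We match the tradeoffs only at error $n^{-1+o(1)}$. In particular, we do not know whether $n^{o(1)}$ probes can achieve error $n^{-2/3+o(1)}$. The decoder in Theorem 4.4(1) uses an optimal number of probes, but it is not computationally efficient.

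## 7 Conclusion

For $d=O(\log n)$ and entries $o(\sqrt{\log n})$, noisy sums give private cross-attention with error $n^{-1+o(1)}$ and subpolynomial query cost. This guarantee does not extend to any larger order of dimension. Under (H), the probe exponent is exactly one for general decoders and exactly two for linear decoders.

# Appendix

**Roadmap.** Section A collects standard tools. Section B proves the core bound. Sections C, D and E prove Theorems 4.1, 4.3 and 4.4, respectively.

## A More Preliminary

### A.1 Probability Tools

**Fact A.1** (Hypercontractivity, [OD14, Theorem 9.21]). *If $f:\{\pm1\}^h\to\mathbb R$ has degree at most $k$ and $p\ge1$, then $\mathbb E|f|^{2p}\le(2p-1)^{kp}(\mathbb Ef^2)^p$.*

**Fact A.2** (Bernstein's inequality, [Ver18, Sections 2.7–2.8]). *Take $M$ independent copies of a centered Gaussian pair $(X,X')$ with variances at most one. For $1\le\nu\le M$, the average of $XX'$ is within $C\sqrt{\nu/M}$ of its mean with probability at least $1-2e^{-\nu}$.*

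### A.2 DP Facts

**Fact A.3** (Gaussian mechanism, [DR14, Theorem 3.22]). *Let $\epsilon,\delta\in(0,1)$. If a statistic changes by at most $\Delta$ in Euclidean norm between neighbors, adding $\mathcal N(0,\sigma^2I)$ with $\sigma=2\Delta\sqrt{\ln(1.25/\delta)}/\epsilon$ is $(\epsilon,\delta)$-DP.*

**Lemma A.4** (Privacy bounds sensitivity). *In a $(1,0.1)$-DP structure, let $a$ be the change in $Y-Z$ between neighbors. Then $\|a\|\le6$. If the structure is $(1,1/n)$-DP with Gaussian noise, then $\|a\|^2\le1.8/L$.*

*Proof.* Assume $a\ne0$. After projecting onto $a/\|a\|$ and translating, the two memories become $T$ and $T+\|a\|$, where $T$ has mean zero and variance one. If $\|a\|>6$, Chebyshev's inequality shows that they exceed $3$ with probabilities at most $1/9$ and at least $8/9$. This contradicts privacy, since $8/9>e/9+0.1$.

In the Gaussian case, $\Pr[T>\sqrt L]\ge1/n$. On this event the likelihood ratio is at least $e^{\|a\|(\sqrt L-3)}$. Privacy gives $e^{\|a\|(\sqrt L-3)}\le e+1$. The claim follows for large $n$ because $\ln^2(e+1)<1.8$. ∎

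## B Proof of the Core Bound

### B.1 The Most Affected Cells

**Lemma B.1.** *Let $f=(f_c)_c$ be a finite family of polynomials of degree at most $k$ on $\{\pm1\}^h$. Suppose that $\mathbb Ef_c^2\le\sigma^2$ for all $c$ and $\sum_c\mathbb Ef_c^2\le N\sigma^2$. Then, for $p\ge1$,*

$$\mathbb E\,\mathrm{top}_t(f)\le(2p)^kN\sigma^2(t/N)^{1-1/p}.$$

*Proof.* We have

$$\begin{aligned}\mathbb E\,\mathrm{top}_t(f)&\le t^{1-1/p}\Big(\sum_c\mathbb E|f_c|^{2p}\Big)^{1/p}\\&\le t^{1-1/p}(2p)^k\Big(\sum_c(\mathbb Ef_c^2)^p\Big)^{1/p}\\&\le t^{1-1/p}(2p)^k(N\sigma^{2p})^{1/p},\end{aligned}$$

where the first step uses Hölder's and Jensen's inequalities, the second uses Fact A.1, and the third uses the two hypotheses. ∎

### B.2 Information from Adaptive Probes

**Lemma B.2** (van Trees inequality for probes). *Fix $B$ and vectors $w,\kappa\in\mathbb R^N$. Let $u\sim\mathcal N(0,g^2I)$, and let $\widehat F$ be computed deterministically from $t$ adaptive probes to $Bu+Z$, with finite $L^2$ error. Then*

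$$|\langle w,\kappa\rangle|\le\|\widehat F-\langle u,\kappa\rangle\|_{L^2}\cdot\big(\|w\|^2/g^2+2\,\mathrm{top}_t(Bw)\big)^{1/2}.$$

*Proof.* By adding cells that contain only noise, we may assume that exactly $t$ distinct cells are read. Let $z=(z_1,\dots,z_t)$ be the observed contents. The $j$-th address $c_j$ is a function of $z_1,\dots,z_{j-1}$. If $\psi_c$ is the density of $Z_c$, the joint density of $(u,z)$ is

$$f(u,z)=(2\pi g^2)^{-N/2}e^{-\|u\|^2/(2g^2)}\prod_{j=1}^t\psi_{c_j}(z_j-\langle B_{c_j},u\rangle).$$

Let $\partial_w$ denote differentiation in $u$ along $w$, and put

$$T:=-\partial_w\ln f=\frac{\langle u,w\rangle}{g^2}+\sum_{j=1}^t(Bw)_{c_j}\,\frac{\psi_{c_j}'}{\psi_{c_j}}(Z_{c_j}).$$

Given $u$ and the earlier probes, $Z_{c_j}$ still has density $\psi_{c_j}$. The ratio $\psi'/\psi$ has mean zero. Its second moment is $1$ for Gaussian noise and $2$ for Laplace noise. The summands of $T$ are therefore orthogonal, and

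$$\mathbb ET^2\le\|w\|^2/g^2+2\,\mathbb E\sum_j(Bw)_{c_j}^2\le\|w\|^2/g^2+2\,\mathrm{top}_t(Bw).$$

For fixed $z$, the estimate $\widehat F$ is constant, and $f$ is a Gaussian density times a bounded Lipschitz function of $u$. Integration by parts gives

$$\mathbb E[(\langle u,\kappa\rangle-\widehat F)T]=-\iint(\langle u,\kappa\rangle-\widehat F)\,\partial_wf\,du\,dz=\langle w,\kappa\rangle.$$

Cauchy–Schwarz justifies the use of Fubini's theorem here and gives the claim. ∎

### B.3 Proof of Theorem 5.1

**Part 1: The keys.** Define the positive semidefinite matrix $G$ by $G_{ij}:=\langle\chi(x_i),\chi(x_j)\rangle/N$. Its trace is $N$. For independent uniform keys, $\mathbb EG_{ij}^2=1/N$ when $i\ne j$. We may therefore fix keys with $\|G\|_F^2\le2N$.

Define vectors $a(y),\kappa(y)\in\mathbb R^N$ by

$$a(y)_i:=\langle\chi(x_i),\chi(y)\rangle/\sqrt N,\qquad\kappa(y)_i:=\kappa(x_i,y).$$

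By Eq. (1),

$$\mathbb E[a(y)a(y)^\top]=G,\qquad\mathbb E[a(y)\kappa(y)^\top]=\eta\sqrt N\,G.$$

**Part 2: The direction.** Call row $c$ *heavy* if $\|B_c\|^2>16\mu^2$. Since $\|B\|_F^2\le N\mu^2$, at most $N/16$ rows are heavy. Likewise, at most $N/16$ eigenvalues of $G$ exceed $16$. Let $P$ project onto the orthogonal complement of the heavy rows and the corresponding eigenvectors. Then

$$\mathrm{tr}((I-P)G)\le\|I-P\|_F\|G\|_F\le\sqrt{N/8}\cdot\sqrt{2N}=N/2.$$

The direction $w(y):=Pa(y)$ thus satisfies

$$\mathbb E\langle w(y),\kappa(y)\rangle=\eta\sqrt N\,\mathrm{tr}(PG)\ge\tfrac12\eta N^{3/2},\qquad\mathbb E\|w(y)\|^2\le N.\tag{3}$$

**Part 3: Its effect on the memory.** Each $f_c(y):=\langle B_c,w(y)\rangle$ has degree at most $k$. Since the range of $P$ is orthogonal to the removed eigenvectors,

$$\mathbb Ef_c^2=(PB_c)^\top G(PB_c)\le16\|PB_c\|^2.$$

This vanishes for heavy rows and is at most $256\mu^2$ for the others. Its sum over all rows is at most $16N\mu^2$. Lemma B.1 gives

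$$\mathbb E\,\mathrm{top}_t(Bw(y))\le256(2p)^kN/W^2.\tag{4}$$

**Part 4: The error.** Let $\Delta$ be the $L^2$ error in the theorem, which we may assume is finite. Apply Lemma B.2 for each $y$ and average using Cauchy–Schwarz. Eqs. (3) and (4) give

$$\tfrac12\eta N^{3/2}\le\Delta\Big(\frac N{g^2}+\frac{512(2p)^kN}{W^2}\Big)^{1/2}\le\frac{23\,\Delta\,(2p)^{k/2}\sqrt N}{\min\{g,W\}}.$$

Finally, $\eta N(2p)^{-k/2}\ge\Lambda$ by Eq. (1). ∎

## C Weighted-Sum Structures

### C.1 Removing Relative Error

**Lemma C.1.** *Suppose a weighted-sum structure is $(\rho,\alpha)$-accurate with $t$ probes, and let $\alpha':=\alpha/(1-\rho)$. Given the keys and $J=O(L^2)$ independent copies of the structure, there is an algorithm that*

- *makes at most $Jt$ probes and always outputs a number in $[-\frac12,\frac12]$, and*
- *estimates $\mathrm{Attn}(q)$ with $L^2$ error at most $\alpha'+2n^{-2}$ whenever $v\in[-\frac12,\frac12]^n$.*

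*Proof.* If $|\mathrm{Attn}(q)|>\alpha'$, an accurate answer has the correct sign. For $|z|\le\frac12$, the vector $Y-zB\mathbf 1$ is a memory for the valid input $v-z\mathbf 1$, whose attention is $\mathrm{Attn}(q)-z$. The algorithm knows $B$, so it can simulate a probe to this memory with one probe to $Y$.

A majority vote over $O(L)$ fresh copies therefore finds the sign of $\mathrm{Attn}(q)-z$ whenever its magnitude exceeds $\alpha'$, with failure probability at most $n^{-5}$. Use these votes for $\lceil2\log_2n\rceil$ bisection steps on $[-\frac12,\frac12]$, and output the final midpoint. Unless a vote fails, $\mathrm{Attn}(q)$ stays within $\alpha'$ of the current interval. The error is at most $\alpha'+n^{-2}$ with probability at least $1-n^{-4}$, and at most $1$ otherwise. ∎

### C.2 Proof of Main Result

**Theorem C.2** (Finite version of Theorem 4.1). *Use the notation of Section 5.2, with $N\le n$. Every $(\rho,\alpha)$-accurate weighted-sum structure with sensitivity at most $\mu$ and $t$ probes satisfies*

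$$\frac\alpha{1-\rho}+\frac C{n^2}\ge\frac{c_0\Lambda e^{-R^2}}{L^2}\min\Big\{\frac1N,\frac Wn\Big\},$$

*even if its query algorithm knows the keys.*

*Proof.* Set

$$m:=\lfloor n/N\rfloor,\qquad g:=m/(20\sqrt L).\tag{5}$$

Draw $u\sim\mathcal N(0,g^2I_N)$. For each key $x_i$ from Theorem 5.1, create $m$ tokens with key $\iota(x_i)$ and value $u_i/m$. Give the remaining tokens key and value zero. On query $q=\iota(y)$ we have $F(q)=\langle u,\kappa(y)\rangle$.

Stack the $J$ memories of Lemma C.1. Up to a known offset, the result is $B'u+Z$. We use this formula to define the memory for all real $u$. Within each copy, a column of $B'$ is an average of $m$ columns of norm at most $\mu$. The columns of $B'$ thus have norm at most $\sqrt J\mu$.

Let $\widehat F$ be $S(q)$ times the output of Lemma C.1. Replacing $(\mu,t)$ by $(\sqrt J\mu,Jt)$ reduces $W$ by a factor of at most $J$. Theorem 5.1 gives

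$$\|\widehat F-F\|_{L^2}\ge\frac\Lambda{46}\min\{g,W/J\}.$$

Let $E$ be the event that some $|u_i|$ exceeds $m/2$. The Gaussian tail bound gives $\Pr[E]\le2n^{-49}$. We always have $|\widehat F|\le ne^{R^2}$. Given $y$, the variable $F$ is centered Gaussian with standard deviation at most $ne^{R^2}$. Hence

$$\begin{aligned}\|\widehat F-F\|_{L^2}&\le ne^{R^2}(\alpha'+2n^{-2})+\Pr[E]^{1/4}\|\widehat F-F\|_{L^4}\\&\le ne^{R^2}(\alpha'+Cn^{-2}),\end{aligned}$$

where the first step uses Lemma C.1 outside $E$ and Hölder's inequality on $E$. Combine the two bounds, using $m\ge n/(2N)$ and $J=O(L^2)$. ∎

**Lemma C.3** (Choice of degree). *Assume (H), and fix $\xi\in(0,2]$ and $p\ge1$. There is a degree $k$ with $N=n^{\xi+o(1)}$ and $\Lambda\ge n^{-o(1)}$.*

*Proof.* Let $k_0:=\lceil2L/\ln(h/L)\rceil$. By (H), $k_0=O(L/\ln(d/L))$ and $k_0\le L\le h$. Thus $\binom h{k_0}\ge(h/L)^{k_0}\ge n^2$.

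Take the least $k$ with $\binom hk\ge n^\xi$. Then $k\le k_0$ and $n^\xi\le N\le hn^\xi$. By (H) again,

$$\ln(1/\Lambda)\le k_0\big(\ln(8\sqrt{2p})+\ln(L/R^2)\big)=o(L).\qquad∎$$

*Proof of Theorem 4.1.* By Lemma A.4 or by hypothesis, $\mu\le n^{o(1)}$. Apply Lemma C.3 with $\xi=(2+\gamma)/3<1$. Then

$$1/N=n^{-(2+\gamma)/3-o(1)},\qquad W\ge n^{(1-1/p)(1-\gamma)/3-o(1)}.\tag{6}$$

Since $e^{R^2}=n^{o(1)}$, Theorem C.2 gives $\alpha\ge n^{-(2+\gamma)/3-1/(3p)-o(1)}$. This holds for every fixed $p$, which proves the theorem. ∎

*Polylogarithmic dimension.* Let $R=1$, $d=\lceil L^a\rceil$ and $\alpha\le n^{-1+o(1)}$. Fix $\beta\in(0,1)$ and take $k=\lfloor\beta L/(a\ln L)\rfloor$. Then $\Lambda=n^{-\beta/a+o(1)}$ and $N=n^{\beta(1-1/a)+o(1)}$. The quantity $\Lambda/N$ exceeds $\alpha$ by a polynomial factor, so Theorem C.2 forces $\Lambda W\le n^{o(1)}$. Letting $p\to\infty$ and $\beta\to1$ gives $t\ge n^{1-3/a-o(1)}$.

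## D Token-Sum Structures

### D.1 Arbitrary Decoders

A token-sum memory is linear in token counts, which are integers. We first show that Gaussian noise hides this integrality.

**Lemma D.1** (Smoothing, after [MR07]). *Let $U\sim\mathcal N(0,g^2)$. Let $U'$ be integer-valued with mass proportional to $e^{-j^2/(2g^2)}$ at $j$. Let $Z$ be an independent standard Gaussian vector. If $s^2:=(g^{-2}+\|b\|^2)^{-1}\ge1$, the total variation distance between $Ub+Z$ and $U'b+Z$ is $O(e^{-2\pi^2s^2})$.*

*Proof.* Let $\psi_s$ be the density of $\mathcal N(0,s^2)$. Given $Ub+Z=z$, the variable $U$ is Gaussian with variance $s^2$ and some mean $m_z$. By Bayes' rule, the density of $U'b+Z$ divided by that of $Ub+Z$ equals

$$\frac{\sum_{j\in\mathbb Z}\psi_s(j-m_z)}{\sum_{j\in\mathbb Z}\psi_g(j)}.$$

By Poisson summation and $g\ge s$, each sum differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2s^2j^2}$. ∎

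*Proof of Theorem 4.3(1).* Let $\alpha$ be the RMS error. Choose $N=n^{(2+\gamma)/3+o(1)}$ by Lemma C.3, and take $m,g$ from Eq. (5). For integer $u$ with $\|u\|_\infty\le\lfloor m/2\rfloor$, create $m$ tokens with each key $\iota(x_i)$. Give $\lfloor m/2\rfloor+u_i$ of them value $1$ and the rest value $0$. Pad with zero tokens.

Up to known offsets, the memory is $Bu+Z$ and the numerator is $\langle u,\kappa(y)\rangle$. By Lemma A.4, each column of $B$ has squared norm at most $1.8/L$. Clip the output to $[-1,1]$, multiply by $S$, and subtract the numerator's offset. This gives an estimate with $|\widehat F|\le2ne^{R^2}$ and $L^2$ error at most $ne^{R^2}\alpha$ for every such $u$.

For the analysis only, append a cell that the algorithm never reads:

$$Y_0:=\langle u,\kappa(y)\rangle/\sigma+Z_0,\qquad\sigma:=Le^{R^2},$$

where $Z_0$ is an independent standard Gaussian. The extended columns have squared norm at most $1.8/L+1/L^2$. Since $g=n^{\Omega(1)}$, Lemma D.1 applies to each with $s^2\ge L/2$.

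Fix $y$ and the seed. Start with independent discrete Gaussian coordinates $u_i$, and replace them by continuous ones, one at a time. At each step the other coordinates add an independent vector, which cannot increase total variation. The law of $(Y,Y_0)$ changes by at most $O(Nn^{-\pi^2})\le n^{-8}$ in total. Under the discrete prior, the Gaussian tail bound also shows that $u$ is in the allowed range except with probability $n^{-8}$.

We can therefore couple the two experiments so that, with probability at least $1-2n^{-8}$, the discrete $u$ is in range and the pairs $(Y,Y_0)$ agree. On this event, $\widehat F-\sigma Y_0$ contributes at most $ne^{R^2}\alpha+\sigma$ in $L^2$. Under the continuous prior its $L^4$ norm is $O(ne^{R^2})$, so the complementary event contributes $O(e^{R^2}/n)$. Under the continuous prior, then,

$$\|\widehat F-\langle u,\kappa(y)\rangle\|_{L^2}\le ne^{R^2}\alpha+3\sigma.$$

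By Theorem 5.1 and Eq. (6), the left side is at least $n^{(1-1/p)(1-\gamma)/3-o(1)}$ for every fixed $p$. Since $\sigma=n^{o(1)}$, the claim follows. ∎

### D.2 Linear Decoders

*Proof of Theorem 4.3(2).* Suppose that $\ell_0(y)+\langle\ell(y),Y\rangle$ estimates $F(\iota(y))$ with RMS error $\Delta$. Put

$$b(x):=\phi(\iota(x),1)-\phi(\iota(x),0),\qquad e(x,y):=\langle\ell(y),b(x)\rangle-\kappa(x,y).$$

By Lemma A.4, $\|b(x)\|\le\mu:=6$. Given the seed, the estimate has variance $\|\ell(y)\|^2$. Its biases on $n$ copies of $(\iota(x),1)$ and on $n$ copies of $(\iota(x),0)$ differ by $n\,e(x,y)$. Averaging over the seed and independent uniform $x,y$ gives

$$\mathbb E\|\ell(y)\|^2\le\Delta^2,\qquad\|e\|_{L^2}\le2\Delta/n.\tag{7}$$

For each seed, let $\widehat b_c:=\mathbb E_x[b_c(x)\chi(x)]$. Bessel's inequality gives $\sum_c\|\widehat b_c\|^2\le\mu^2$. Let $P$ project onto the orthogonal complement of those $\widehat b_c$ with squared norm above $2\mu^2/N$. Then $\mathrm{tr}P\ge N/2$. Define

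$$H(x,y):=\chi(x)^\top P\chi(y),\qquad f_c(y):=\mathbb E_x[b_c(x)H(x,y)]=\langle P\widehat b_c,\chi(y)\rangle.$$

We have $\mathbb EH^2\le N$. Lemma B.1 with $\sigma^2=2\mu^2/N$ gives $\mathbb E\,\mathrm{top}_t(f)\le2(2p)^k/W^2$. Therefore

$$\begin{aligned}\eta N/2&\le\mathbb E[H\kappa]\\&=\mathbb E\langle\ell(y),f(y)\rangle-\mathbb E[He]\\&\le\sqrt2\,(2p)^{k/2}\Delta/W+2\Delta\sqrt N/n,\end{aligned}$$

where the first step uses Eq. (1), the second uses the definition of $e$, and the third uses Cauchy–Schwarz, the sparsity of $\ell$, and Eq. (7). It follows that

$$\Delta\ge\frac\Lambda7\min\{W,\ n/\sqrt N\}.$$

Choose $N=n^{1+\gamma/2+o(1)}$ by Lemma C.3. Since $p$ is an arbitrary constant, $\Delta\ge n^{(2-\gamma)/4-o(1)}$. Dividing by $n$ completes the proof. ∎

## E Matching Data Structures

We prove Theorem 4.4. It suffices to estimate $F$ and $S$ with error $\zeta=n^{o(1)}$. Indeed, with $\widetilde S:=\max\{\widehat S,n\}$,

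$$\Big|\frac{\widehat F}{\widetilde S}-\frac FS\Big|\le\frac{|\widehat F-F|+|F/S|\cdot|\widetilde S-S|}{\widetilde S}\le\frac{2\zeta}n.$$

We clip this ratio to $[-1,1]$, so a failure probability of $n^{-2}$ also gives RMS error $n^{-1+o(1)}$. We treat $S$ as one more value column, with $v=\mathbf 1$. Storing $d+1$ columns costs only $n^{o(1)}$ factors in space and noise.

### E.1 A Single Sketch

Round keys and queries to the grid $\mathcal G:=\{0,R/n^2,\dots,R\}^d$. This changes $F$ by at most $2R^2e^{R^2}/n=o(1)$. The exponential kernel is positive semidefinite. Hence there are vectors $\varphi(x)\in\mathbb R^{|\mathcal G|}$ of norm at most one with

$$e^{\langle x,q\rangle/d}=e^{R^2}\langle\varphi(x),\varphi(q)\rangle\qquad(x,q\in\mathcal G).$$

Define

$$\theta:=\sum_jv_j\varphi(K_j),\qquad\mathcal C:=n\cdot\mathrm{conv}\{\pm\varphi(x):x\in\mathcal G\},\qquad\|z\|_*:=\max_{x\in\mathcal G}|\langle z,\varphi(x)\rangle|.$$

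Then $\theta\in\mathcal C$, and it suffices to estimate $\theta$ within $n^{o(1)}$ in $\|\cdot\|_*$. Writing points of $\mathcal C$ as combinations of the vectors $\pm n\varphi(x)$ gives

$$\|\theta-\theta'\|^2\le2n\|\theta-\theta'\|_*\qquad(\theta'\in\mathcal C).\tag{8}$$

A *sketch* with $M\ge n$ cells stores $\Pi\theta+\sigma Z$, where $\Pi$ has $M$ rows and independent $\mathcal N(0,1/M)$ entries. If $\|\Pi\varphi(x)\|>2$ for some $x\in\mathcal G$, we replace $\Pi$ by zero. This event is independent of the data and has probability at most $|\mathcal G|e^{-M/2}$.

For every seed, changing one token moves $\Pi\theta$ by at most $4$. By Fact A.3, some $\sigma=n^{o(1)}$ makes $O(dL)$ sketches jointly $(\epsilon,\delta)$-DP.

Let $\nu:=5\ln(n|\mathcal G|)=n^{o(1)}$. Apply Fact A.2, the Gaussian tail bound, and a union bound over $\mathcal G$. For each fixed $z$, with probability at least $1-n^{-4}$,

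$$\|(\Pi^\top\Pi-I)z+\sigma\Pi^\top Z\|_*\le C\sqrt\nu\,\big(\|z\|/\sqrt M+\sigma\big).\tag{9}$$

### E.2 Proof of Theorem 4.4

**Part 1: Nonlinear decoding.** Store $T:=\lceil\log_2n\rceil$ independent sketches $Y_i=\Pi_i\theta+\sigma Z_i$, each with $M=n$. Starting from $\theta_0=0$, the query algorithm computes

$$\widetilde\theta_i:=\theta_{i-1}+\Pi_i^\top(Y_i-\Pi_i\theta_{i-1}),\qquad\theta_i\in\arg\min_{z\in\mathcal C}\|z-\widetilde\theta_i\|_*.$$

Let $\zeta_i:=\|\theta_i-\theta\|_*$, so $\zeta_0\le n$. The residual $\theta-\theta_{i-1}$ is independent of sketch $i$. Except with probability $n^{-4}$,

$$\begin{aligned}\zeta_i&\le2\|\widetilde\theta_i-\theta\|_*\\&\le2C\sqrt\nu\,\big(\sqrt{2\zeta_{i-1}}+\sigma\big)\\&\le\tfrac12\zeta_{i-1}+4C^2\nu+2C\sigma\sqrt\nu,\end{aligned}$$

where the first step uses $\theta\in\mathcal C$, the second uses Eqs. (8) and (9), and the third uses the AM–GM inequality. Thus $\zeta_T=O(\nu+\sigma\sqrt\nu)=n^{o(1)}$. A union bound over rounds and columns gives failure probability at most $n^{-2}$.

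**Part 2: Linear decoding.** Store one sketch $Y$ with $M=n^2$ and return $e^{R^2}\langle\Pi\varphi(q),Y\rangle$. For Gaussian $\Pi$, the variable $\langle\Pi\varphi(q),\Pi\theta\rangle$ has mean $\langle\varphi(q),\theta\rangle$ and variance at most $2\|\theta\|^2/M\le2$. The noise adds variance at most $4\sigma^2$. Replacing $\Pi$ by zero adds at most $n^2|\mathcal G|e^{-M/2}=o(1)$ to the mean squared error. After multiplication by $e^{R^2}$, the RMS error in $F$ is $n^{o(1)}$.

**Part 3: Logarithmic dimension.** Here we use the polynomial features of [AS23, KLS+24] at inverse-polynomial precision. Let $A:=L/R^2$, which tends to infinity, and let $s:=\lceil6L/\ln A\rceil=o(L)$. For large $n$ we have $eR^2/s\le A^{-1/2}$. Dropping the Taylor terms of degree at least $s$ changes each kernel entry by at most

$$e^{R^2}(eR^2/s)^s\le e^{R^2}n^{-3}.$$

The remaining kernel is an inner product of scaled monomial vectors of norm at most $e^{R^2/2}$. Their dimension is at most $\binom{d+s}s$, which is $n^{o(1)}$ because $d=O(L)$ and $s=o(L)$.

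Release the weighted sum of the key features using Fact A.3. The noise vector has norm $n^{o(1)}$, both in $L^2$ and with probability at least $1-n^{-2}$. By Cauchy–Schwarz, taking the inner product of the release with the query features estimates $F$ within $n^{o(1)}$ for all queries. ∎
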